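# Any constant rate of uncorrected byproducts parallelizes variational measurement-based quantum computation on a ring

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational measurement-based quantum computation (MBQC) corrects each random byproduct only with some probability $p$. We ask how much time this saves. Consider the $XY$-plane ansatz with $N$ qubits on a ring and $D$ layers. Suppose that all correction probabilities are at most $1-\varepsilon$ for a fixed $\varepsilon>0$, and that $N$ exceeds a constant depending on $\varepsilon$. We show that, with high probability, the cluster state can be measured in $O(\log ND)$ adaptive rounds instead of $D$. The new order works for all angles, needs no additional qubits, and reproduces the output state and the list of byproducts exactly. Its prefactor is $e^{O(1/\varepsilon)}$. At $p=1-\varepsilon$ and on large clusters, every angle-independent feed-forward scheme needs $e^{\Omega(1/\varepsilon)}$ rounds for this task. For product inputs, with polynomially more qubits and inverse-polynomial error, a constant number of rounds suffices. This last result extends to every unitary brickwork circuit on a large ring with independent depolarizing errors at any constant rate: the errors and the corresponding output can be sampled together in constant depth with fan-out.

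## 1 Introduction

A quantum circuit comes with a time order. In MBQC [1, 2] all measurements commute, and a time order appears only because random outcomes have to be compensated by adapting later measurements. The number of adaptive rounds is therefore the natural running time of the model. Jozsa conjectured that logarithmically many rounds, interleaved with classical computation, always suffice [3]. Relative to oracles this is false [4], and for general angles a computation with $D$ layers is run in $D$ rounds.

Majumder *et al.* [5] proposed to treat the randomness of MBQC as a resource. Their generative model corrects each byproduct with a trainable probability $p$, and so interpolates between a single round at $p=0$ and universal computation at $p=1$. They proved an expressivity gain for three qubits and one layer, and left the behavior at large width and depth open. A basic part of that question is how much of the time order survives when $p$ is slightly below one. Almost every outcome is still fed forward there, so one might expect almost all of it to survive.

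In this work we show that almost none does. For every constant $p<1$, on sufficiently wide rings, an unchanged cluster can be measured in logarithmically many rounds with high probability. The corrections then travel in all four lattice directions, toward rare places where uncorrected sites are dense. For angle-independent feed-forward and polynomial depth $D\ge N-1$, the crossover from polynomially many to subpolynomially many rounds lies at $1-p$ of order $1/\log N$. For product inputs, polynomial overhead and a small error reduce the number of rounds to a constant. This also holds for arbitrary unitary brickwork circuits on a ring with depolarizing byproducts.

Sec. 2 reviews earlier work and Sec. 3 defines the models. Sec. 4 states the theorems, and Sec. 5 discusses their limits. The proofs are in Appendices A–C.

## 2 Related works

Subsequent work on variational MBQC has reduced the number of trainable probabilities [6] and separated channel models from shallow unitary models by means of shared randomness [7]. These papers concern which distributions can be represented. We keep the distribution fixed and ask how fast it can be produced.

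Measurement orders are described by flows [8, 9], and Mhalla and Perdrix construct optimal flows backward from the outputs [10]. We apply their construction with the uncorrected sites as additional outputs. The resulting process is known in graph theory as zero forcing [11], and Curtis *et al.* studied it from random initial sets [12]. Our analysis of it adapts the critical-droplet argument of bootstrap percolation [13, 14, 15]. The search for an intermediate scale in our lower bound also comes from Ref. [13], although we need a different argument to cover nonlinear feed-forward.

Aharonov *et al.* showed that depolarizing noise limits circuits without fresh qubits to logarithmic depth [16]. Recent results bound the effective depth of noisy random or local circuits [17, 18] and simulate noisy shallow one-dimensional circuits in parallel [19]. These results average over the errors. They do not apply when the errors are recorded, because the state conditioned on the record stays pure at every depth. The preferred model of Ref. [5] uses such a record.

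Purifying the errors gives the injective tensor networks of Anshu, Breuckmann and Nguyen [20] and of Malz and Trivedi [21]. With qubit resets and weak noise, these networks encode universal computation. At strong noise, Malz and Trivedi compute local observables with Aharonov's percolation argument [22]. We use that argument too. The new ingredient is a decomposition of blocks of noisy unitary gates that makes it available at arbitrarily weak noise. Its proof uses Pauli paths, as in Ref. [23]. Blocking followed by local isometries is also how matrix product states are prepared in logarithmic depth [24], which corresponds to circuits of constant width.

## 3 Methods

### 3.1 Variational MBQC with a byproduct record

The measured sites are $V=\mathbb Z_N\times\{1,\dots,D\}$, and column $D+1$ carries the output. For $j\le D$, the site $(i,j)$ is joined to $(i\pm1,j)$ and to $(i,j+1)$. Let $E$ be the isometry that places the input in column 1, prepares $|+\rangle$ elsewhere, and applies $CZ$ along all edges. Measuring site $v$ at angle $\theta_v$ with outcome $s_v$ applies $\langle+|Z^{s_v}e^{i\theta_vZ}$. The circuit picture of MBQC [5, 25] is the identity

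$$
\Big(\prod_{v\in V}\langle+|_vZ_v^{s_v}e^{i\theta_vZ_v}\Big)E=2^{-ND/2}\,U_c(\boldsymbol\theta,\boldsymbol s),\qquad
U_c(\boldsymbol\theta,\boldsymbol s)=\prod_{j=D,\dots,1}\Big(T_c\prod_iZ_i^{s_{(i,j)}}e^{i\theta_{(i,j)}Z_i}\Big),\tag{1}
$$

where $T_c=H^{\otimes N}\prod_iCZ_{i,i+1}$.

The byproduct at $v$ is corrected with probability $p_v$, independently of the other sites. The surviving byproducts form the *record* $\boldsymbol s$. Its law $\mu$ is the product measure with $\mu(s_v=1)=(1-p_v)/2$. We study the *recorded channel*

$$
\mathcal R_c[\rho]=\sum_{\boldsymbol s}\mu(\boldsymbol s)\,|\boldsymbol s\rangle\langle\boldsymbol s|\otimes U_c(\boldsymbol\theta,\boldsymbol s)\rho\,U_c(\boldsymbol\theta,\boldsymbol s)^\dagger .\tag{2}
$$

Discarding the record gives the model $\mathcal E_c$ of Ref. [5]. First applying a Pauli correction, whose exponents are parities of the record, gives their preferred model $\tilde{\mathcal E}_c$. Upper bounds for $\mathcal R_c$ therefore cover both. The second model need not approach the maximally mixed state. At $\boldsymbol\theta=0$, for example, it is the unitary $T_c^D$ for all $\boldsymbol p$ and $D$.

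### 3.2 Measurement schedules

A *schedule* is a randomized classical controller that works in rounds. In each round it uses its coins and all earlier outcomes to choose some unmeasured sites, and a bit $x_v$ for each of them. It measures these sites at angles $(-1)^{x_v}\theta_v$ and obtains outcomes $m_v$. When all of $V$ has been measured, it announces a record $\boldsymbol s$ and applies a Pauli operator to the output.

We impose two conditions:

1. The controller does not depend on $\boldsymbol\theta$.
2. In every branch, the implemented operator is proportional to $U_c(\boldsymbol\theta,\boldsymbol s)$ for all $\boldsymbol\theta$.

The feed-forward may otherwise be nonlinear, nonlocal and computationally unbounded. A schedule implements $\mathcal R_c$ exactly when its record has law $\mu$. The usual schedule measures column by column.

### 3.3 Brickwork circuits and fan-out

Our second model is a brickwork circuit on a ring of $N$ qubits, with $N$ even. For $1\le t\le D$ and $x+t$ even, an arbitrary two-qubit unitary, labelled $(x,t)$, acts on qubits $x$ and $x+1$. Each wire $e$ leaving a gate is left alone with probability $p_e$. Otherwise it receives a uniformly random element of $\{I,X,Y,Z\}$. These choices are independent. This describes gate teleportation [26] with probabilistic correction, and equally depolarizing noise. We define the recorded channel $\mathcal R_b$ as in Eq. (2), with the list of Pauli operators as its record.

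A *fan-out circuit* consists of arbitrary one-qubit gates, and fan-out and Toffoli gates of unbounded arity. We use two published facts.

* Any $n$-qubit pure state can be prepared exactly, with clean ancillas, by an explicit constant-depth fan-out circuit on $2^n\,\mathrm{poly}(n)$ qubits [27, Theorem 4.1].
* A constant-depth fan-out circuit can be run as an MBQC with constantly many rounds and parity feed-forward, on a polynomially larger graph state [28, 29].

Errors are measured in trace distance for states and diamond distance for channels. Throughout, $0<\delta\le1/2$.

## 4 Results

### 4.1 Logarithmic depth on the original cluster

Put $\xi=\varepsilon^{-5}e^{\pi^2/(3\varepsilon)}$ for $0<\varepsilon\le1$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $p_v\le1-\varepsilon$ for all $v$ and $N\ge C\xi$, then some schedule implements $\mathcal R_c$ exactly and, with probability at least $1-\delta$, uses at most $C\xi\log(ND/\delta)$ rounds.*

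The proof is in Appendix A. The schedule chooses the uncorrected sites in advance and measures them last, so that they can absorb corrections from the other sites. A diamond-shaped region that can absorb corrections extends by a whole diagonal as soon as that diagonal contains one uncorrected site. Large diamonds therefore keep growing, however small $\varepsilon$ is. Reading this growth backward gives the measurement order.

Every correction acts within distance two of the site that causes it. Given the uncorrected sites, the schedule is thus also a nearest-neighbor circuit on the cylinder, with depth proportional to the number of rounds.

### 4.2 The crossover in the correction probability

The exponential dependence on $1/\varepsilon$ is necessary. This remains true for schedules that choose nothing in advance and reproduce the record only approximately.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose $p_v\ge1-\varepsilon$ for all $v$. If a schedule uses at most $R$ rounds and its record is within total variation distance $1/4$ of $\mu$, then*

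$$R\ge c\,\varepsilon\min\{N,\;D,\;e^{c/\varepsilon}\}.$$

The proof is in Appendix B. A fast schedule must at some point cut off an unmeasured region with diameter of order $1/\varepsilon$. The record then has a uniformly random parity on each diagonal of that region. This leaves a concentration of byproducts that is exponentially rare under $\mu$.

Now let $p_v=1-\varepsilon_N$ and $N-1\le D\le N^{O(1)}$. Let $R_N$ be the least number of rounds that achieves error $1/4$. Theorems 1 and 2 give

$$
R_N=N^{o(1)}\iff\varepsilon_N\log N\to\infty,\qquad
R_N=(\log N)^{O(1)}\iff\varepsilon_N=\Omega(1/\log\log N).
$$

For the lower bounds, apply Theorem 2 with $\varepsilon=\max\{\varepsilon_N,1/\log N\}$.

### 4.3 Constant depth and arbitrary gates

Theorem 1 uses the symmetry of the cluster state between space and time. General gates lack this symmetry, but with additional qubits they can still be parallelized.

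**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $N\ge C_\varepsilon$, let all correction probabilities be at most $1-\varepsilon$, and let $D$ and the angles or gates be arbitrary.*

*(a) For any given pure product input, the output of $\mathcal R_c$ or $\mathcal R_b$, including the record, can be prepared with error $\delta$ by a fan-out circuit of depth at most $C_\varepsilon$ and size at most $(ND/\delta)^{C_\varepsilon}$. For $\mathcal R_c$, the circuit is selected using classical random bits.*

*(b) On arbitrary inputs, $\mathcal R_b$ can be implemented with error $\delta$ by two-qubit gates with unrestricted connectivity, in depth at most $C_\varepsilon\log(ND/\delta)$ and on at most $C_\varepsilon ND\log(ND/\delta)$ qubits.*

The proof is in Appendix C. We cut the brickwork into blocks of constant size and write the channel of each block exactly as a mixture of two channels. The first has weight close to one, and two adjacent blocks of this kind never have to wait for each other. Blocks of the second kind form clusters of logarithmic size. We run the mixture coherently, and then recover the actual record by a unitary on the environment of each block.

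### 4.4 Consequence for universality

**Corollary 4.** *Fix $\varepsilon>0$. Suppose a bounded-error classical polynomial-time algorithm decides a language using samples of the record and the measured output of either model, with polynomial size, product inputs and all correction probabilities at most $1-\varepsilon$. Then samples from polynomial-size constant-depth fan-out circuits also suffice.*

*Proof.* Replace each request by Theorem 3(a) with inverse-polynomial $\delta$. The construction uses only linear algebra in polynomial dimension, so the gates can be computed to the required precision in polynomial time. Requests with $N<C_\varepsilon$ can be simulated classically. ∎

Neither model is therefore universal at any constant $p<1$, unless all of BQP reduces to constant-round MBQC with classical assistance. That would be a strong form of Jozsa's conjecture. In the language of noise, the corollary says that learning every error after the run does not make depth useful for a unitary circuit on a ring. The absence of resets matters, since resets permit fault tolerance at small $\varepsilon$ [20, 21].

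## 5 Conclusion and outlook

We have shown that uncorrected byproducts are a resource for parallelism. In the model of Ref. [5], on wide rings, any constant rate of them replaces $D$ adaptive rounds by $O(\log ND)$ with high probability, with no change to the cluster or to the generated distribution. For product inputs, polynomial overhead and a small error give constantly many rounds, for this model and for all unitary brickwork circuits on a ring. The same fact bounds the computational power of both families.

The results are asymptotic. At $p=0.8$ the factor $e^{\pi^2/(3\varepsilon)}$ is already about $10^7$, so our bounds say nothing about the small systems simulated in Ref. [5]. The speedup also requires the whole cluster to be present at once.

Several questions remain. Theorem 2 concerns schedules only, and other implementations might depend polynomially on $1/\varepsilon$. We have not determined the constant in the exponent, or whether the logarithm in Theorem 1 is necessary. Our proof of Theorem 3 uses the fact that a two-dimensional space-time block is thin only near two points, and it does not extend directly to higher spatial dimensions.

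## Appendix A: Proof of Theorem 1

Distances are graph distances. A set of sites is *linked* if any two of its sites are joined within the set by steps of length at most two. *Components* of a set of sites are its maximal linked subsets.

In a region that does not wrap around the cylinder we use the coordinates $a=i+j$ and $b=i-j$. Sites satisfy $a\equiv b\pmod2$, the neighbors of $(a,b)$ are $(a\pm1,b\pm1)$, and balls are squares. A *diagonal* is a line of constant $a$ or constant $b$.

We will use the standard Peierls estimate twice.

**Lemma 5.** *Take a graph with $n$ vertices and degree at most $d\ge2$. Suppose each vertex is bad with probability at most $\gamma\le(2ed)^{-d-1}$, independently on any set of pairwise nonadjacent vertices. Then a connected set of $k$ bad vertices exists with probability at most $n2^{-k}$.*

*Proof.* There are at most $n(ed)^k$ connected sets of size $k$. Each contains at least $k/(d+1)$ pairwise nonadjacent vertices. ∎

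### A.1 The schedule

Put each $v\in V$ into a set $A$ independently with probability $1-p_v$. Give *level* $\tau=0$ to the sites of $A$ and of the output column. For $t=1,2,\dots$, a site $u$ without a level receives level $t$ if it has a neighbor $f(u)$ outside column 1 such that $f(u)$ and all its neighbors other than $u$ have level below $t$.

The choice $f(i,j)=(i,j+1)$ shows that every site receives a level, and that

$$
\tau(i,j)\le1+\max\{\tau(i,j+1),\,\tau(i\pm1,j+1),\,\tau(i,j+2)\},\qquad\tau(i,j)\le D+1-j.\tag{3}
$$

Nonexistent sites are omitted from the maximum.

Measure the positive levels in decreasing order, one per round. If $u$ gives outcome 1, apply

$$X_{f(u)}\prod_{v\sim f(u),\,v\ne u}Z_v .$$

This acts only on lower levels. Together with the operator $Z_u$ inserted by the outcome, it forms the stabilizer $S_{f(u)}=X_{f(u)}\prod_{v\sim f(u)}Z_v$. This stabilizer avoids all sites measured in earlier rounds, and $S_{f(u)}E=E$. By induction, after level $t$ has been measured, every branch has the operator

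$$
\pm\Big(\prod_{v:\,\tau(v)\ge t}\langle+|_ve^{i\theta_vZ_v}\Big)E.\tag{4}
$$

Finally measure $A$. Let the record consist of these outcomes, with zeros outside $A$. By Eq. (1), each branch implements $\pm2^{-ND/2}U_c(\boldsymbol\theta,\boldsymbol s)$. Given $A$, the record is therefore uniform on $A$, and its overall law is $\mu$.

An $X$ correction before a measurement can be absorbed by reversing the angle, and a $Z$ correction by relabelling the outcome. We have thus defined an exact schedule with $1+\max\tau$ rounds.

### A.2 Filling a ball

Consider a rectangle $[a_0,a_1]\times[b_0,b_1]$ with $a_1>a_0$ and $b_1>b_0$, and the adjacent segment $\{a_1+1\}\times[b_0,b_1]$. Suppose both lie in columns $2,\dots,D$, and all levels in the rectangle are at most $t$.

Two consecutive sites $(a_1+1,b\pm1)$ of the segment have the common neighbor $(a_1,b)$. That site and its other two neighbors lie in the rectangle. If one of the consecutive sites has level at most $t'\ge t$, the other therefore has level at most $t'+1$. Hence a site of the segment that is $k$ steps along it from a site of $A$ has level at most $t+k$. The same holds on the other three sides.

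Let $\kappa$ be a large absolute constant, and put

$$
\nu=\varepsilon^2e^{-2\pi^2/(3\varepsilon)},\qquad h=2\lceil\kappa/\varepsilon^2\rceil,\qquad\varrho=h\big\lceil\sqrt{\kappa/\nu}\,\big\rceil .
$$

Then $\varrho h=O(\xi)$, and the hypothesis on $N$ lets us assume $N\ge 3\varrho$.

Call $[0,h-1]^2$ a *nucleus* if $A$ contains $(0,0)$ and $(1,1)$, and meets both $\{k+1\}\times[0,k]$ and $[0,k+1]\times\{k+1\}$ for every $1\le k\le h-2$. These segments are disjoint, and the two with index $k$ contain at least $k/2$ sites each. The probability of a nucleus is thus at least

$$
\varepsilon^2\prod_{k\ge1}(1-e^{-\varepsilon k/2})^2\ge\varepsilon^2\exp\Big(2\int_0^\infty\ln(1-e^{-\varepsilon y/2})\,dy\Big)=\nu .
$$

A ball of radius $\varrho$ contains $(2\varrho/h)^2\ge4\kappa/\nu$ disjoint lattice translates of this square. Call the ball *good* if one of them is a nucleus, and every run of $h/2$ consecutive sites on a diagonal of the ball meets $A$.

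In a good ball we can grow a rectangle from the two initial sites of the nucleus until it fills the ball. This adds at most $4\varrho$ segments, each at a cost of at most $h/2$ levels. All levels in a good ball are therefore at most $2\varrho h$.

A ball is bad with probability at most

$$
\gamma=e^{-4\kappa}+2(2\varrho+1)^2e^{-\kappa/\varepsilon}.
$$

Since $\varrho\le8\kappa^{3/2}e^{7/\varepsilon}$, this tends to zero as $\kappa\to\infty$, uniformly in $\varepsilon$.

### A.3 The remaining sites

Put $t_1=2\varrho h+2\varrho+2$, $F=\{v:\tau(v)>t_1\}$ and $k=\lceil\log_2(ND/\delta)\rceil$.

**Lemma 6.** *With probability at least $1-\delta$, every component of $F$ is covered by fewer than $k$ balls of radius $4\varrho$.*

*Proof.* If $D\le2\varrho+1$, then $F$ is empty. Otherwise choose a maximal set of centers in columns $\varrho+2,\dots,D-\varrho$ with pairwise distances greater than $\varrho$. Their balls of radius $\varrho$ cover these columns and lie in columns $2,\dots,D$.

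Start at $v\in F$ and repeatedly move to a site attaining the maximum in Eq. (3). Each step has length at most two, increases the column, and lowers the level by at most one. After at most $\varrho+1$ steps we reach a column $j\ge\varrho+2$ at a level above $2\varrho h+\varrho+1$. Eq. (3) gives $j\le D-\varrho$. The site reached thus lies in one of the chosen balls, and that ball is bad. Assign its center to $v$. It is within distance $4\varrho$ of $v$.

Join two centers if their distance is at most $9\varrho$. The degree of this graph is bounded by an absolute constant, and nonadjacent centers have disjoint balls. The centers assigned to a component of $F$ form a connected set. Lemma 5 applies once $\kappa$ is large enough. ∎

Start the same path at a site of maximal level. Its first $\max\tau-t_1$ sites lie in one component of $F$ and in distinct columns. On the event of Lemma 6 we obtain

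$$\max\tau\le t_1+(8\varrho+1)k=O(\xi\log(ND/\delta)).$$

This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

### B.1 The record of an arbitrary schedule

We have

$$\langle+|Z^me^{i(-1)^x\theta Z}=\pm\langle+|Z^me^{i\theta Z}X^x .$$

Moving the operators $X_v^{x_v}$ through $E$ shows that each branch implements $2^{-ND/2}P\,U_c(\boldsymbol\theta,\boldsymbol s')X^{\boldsymbol y}$ up to a phase. Here $P$ is a Pauli operator, $\boldsymbol y$ lists the bits $x_v$ in column 1, and $s'_v=m_v+\sum_{w\in V,\,w\sim v}x_w \pmod 2$.

In particular, for fixed coins every outcome string has probability $2^{-ND}$. Given any history, the outcomes not yet observed are independent fair bits.

The branch must be proportional to $U_c(\boldsymbol\theta,\boldsymbol s)$ for all $\boldsymbol\theta$. Move all Pauli operators to the output in both expressions. This reverses some of the angles. Setting $\boldsymbol\theta=0$ shows that the two output Pauli operators agree up to a phase. Turning on one angle at a time then shows that the same angles are reversed on both sides.

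In column 1 this gives $\boldsymbol y=0$. Suppose $j<D$ were the first column where $\boldsymbol s$ and $\boldsymbol s'$ differ, say at $(i,j)$. Since $T_cZ_iT_c^\dagger=X_i$, the angle at $(i,j+1)$ would be reversed on exactly one side. Hence

$$
s_v=m_v+\sum_{w\sim v}x_w\pmod2\qquad\text{in columns }1,\dots,D-1.\tag{5}
$$

### B.2 Dense records are rare

Put

$$\ell=\lfloor1/(200e^2\varepsilon)\rfloor,\qquad\varrho=\lfloor\min\{N,D,e^{\ell/10}\}/5\rfloor .$$

If $\ell<30$ or $\varrho<10\ell$, the theorem follows from $R\ge1$ when $c$ is small enough. Assume otherwise. Let $\Lambda$ be a ball of radius $\varrho$ centered in column $\lceil D/2\rceil$. It lies in columns $2,\dots,D-1$, its distances agree with those of the plane, and $|\Lambda|\le e^{\ell/5}$.

Call a record *dense* if some ball of radius $6\ell$ centered in $\Lambda$ contains at least $q=\lceil\ell/4\rceil$ ones. Such a ball has at most $100\ell^2$ sites. Therefore

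$$
\mu(\text{dense})\le|\Lambda|\binom{100\ell^2}{q}(\varepsilon/2)^q\le|\Lambda|\,(200e\,\ell\varepsilon)^q\le e^{-\ell/20}<\tfrac14.\tag{6}
$$

### B.3 Fast schedules produce dense records

Let $F_r\subseteq V$ be the set of sites that are unmeasured after round $r$. A *pocket in round $r$* is a linked set $B\subseteq F_{r-1}$ with the following properties:

* Its diameter is between $\ell$ and $5\ell$.
* Every site within distance two of $B$ lies in $\Lambda$.
* No site of $F_r\setminus B$ is within distance two of $B$.

**If $R(\ell+3)+2\ell+4\le\varrho$, every branch has a pocket.** Call $v$ *anchored at time $r$* if it belongs to a component of $F_r$ with diameter at least $\ell$. The center of $\Lambda$ is anchored at time 0, and no site is anchored at time $R$.

Starting at the center, move in each round by at most $\ell+3$ to a site anchored at the new time, for as long as this is possible. We end at a site $v$ that is anchored at some time $r-1$, while no site within distance $\ell+3$ of it is anchored at time $r$.

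Grow a linked set $B_0\subseteq F_{r-1}$ from $v$, one site at a time, until its diameter is $\ell$ or $\ell+1$. Let $B$ be the union of $B_0$ and all components of $F_r$ that come within distance two of $B_0$. Each added component has diameter below $\ell$. So $B$ has diameter at most $3\ell+3$ and lies within distance $2\ell+2$ of $v$. This gives the first two properties, and the third holds by construction.

**A pocket makes the record dense with probability at least $1/2$.** The pockets of round $r$ are determined before the outcomes of that round are observed. Condition on the coins and on the history up to this moment, for the first round that has a pocket. Fix one such pocket $B$.

Let $B^+$ consist of $B$ and its neighbors. Since $B$ is linked and has diameter at least $\ell$, it meets at least $\ell/2$ parallel diagonals. For each such diagonal $\mathcal L$, sum Eq. (5) over $\mathcal L\cap B^+$.

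A site $w\in B$ has zero or two neighbors on $\mathcal L$, and they lie in $B^+$. Its bit $x_w$ therefore cancels. Any other site $w$ that contributes is within distance two of $B$, so $w\notin F_r$ and $x_w$ has already been chosen. Consequently

$$
\sum_{v\in\mathcal L\cap B^+}s_v=\sum_{v\in\mathcal L\cap B^+}m_v+\text{a fixed bit}\pmod2 .
$$

Each sum on the right contains an unobserved outcome, and different diagonals involve different sites. These parities are thus independent fair bits. With probability at least $1/2$, at least half of them are odd, and then the record is dense.

Together with Eq. (6), the two claims would put the record at distance more than $1/4$ from $\mu$. Hence $R(\ell+3)+2\ell+4>\varrho$. This gives $R\ge\varrho/(2\ell)$ and proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

### C.1 The cluster model

Sample $A$ and compute the set $F$ of Appendix A. Except with probability $\delta$, all its components have $O_\varepsilon(\log(ND/\delta))$ sites.

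Consider the normalized state obtained by applying Eq. (4), with $t=t_1+1$, to the product input. The $CZ$ gates on edges that do not meet $F$ commute with the projections and can be applied last. Before they are applied, the state is a tensor product. It has one factor on the neighbors of each component of $F$, and one-qubit factors elsewhere. This is because distinct components are nonadjacent and share no neighbor.

Each factor has $O_\varepsilon(\log(ND/\delta))$ qubits. Prepare all factors in parallel by Ref. [27], and apply the postponed $CZ$ gates. Then run the remaining $t_1+1$ rounds, with the corrections performed as controlled gates. This proves (a) for $\mathcal R_c$.

### C.2 Blocks of a brickwork circuit

Assume without loss of generality that $\varepsilon\le1/2$, and put $\lambda=\sqrt{1-\varepsilon}$. On each wire between two gates, write the random Pauli operator as a product of two independent ones, each with correction probability $\lambda_e=\sqrt{p_e}\le\lambda$. Attach one factor to each of the two gates. It suffices to produce the record of these factors.

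Let $\Delta_S$ denote complete depolarization of the qubits in $S$. When its record is discarded, a factor acts as $\lambda_e\,\mathrm{id}+(1-\lambda_e)\Delta$. It multiplies each nonidentity Pauli operator by $\lambda_e$.

Fix a large integer $L$ and let $N\ge8L$. Choose $\sigma\in[1/4,1/2]$ such that $\sigma N/L$ is an integer. Give gate $(x,t)$ the coordinates

$$\alpha=t+\sigma x,\qquad\beta=t-\sigma x .$$

A *block* consists of the gates with given values of $\lfloor\alpha/L\rfloor$ and $\lfloor\beta/L\rfloor$. By the choice of $\sigma$, these rhombi tile the cylinder.

Along every wire, both coordinates increase by between $1/2$ and $3/2$. A block is therefore a circuit on $n\le4L+1$ qubits, each of which enters and leaves once. The *row* $\lfloor\alpha/L\rfloor+\lfloor\beta/L\rfloor$ strictly increases along wires between blocks. A block is *regular* if its whole rhombus lies in $2\le t\le D-1$. The other blocks occupy $O(1)$ rows.

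Within a regular block, reduce $\alpha$ and $\beta$ modulo $L$ and set

$$d_-=\min\{\alpha,\beta\},\qquad d_+=L-\max\{\alpha,\beta\}.$$

We need three geometric facts.

* **(G1)** Along a wire inside the block, $d_-$ increases and $d_+$ decreases, each by between $1/2$ and $3/2$.
* **(G2)** The first gate on any qubit has $d_-\le3/2$, and the last has $d_+\le3/2$.
* **(G3)** For $\ell\ge1$, the gates with $d_-+d_+\le\ell$ touch $O(\ell)$ qubits.

The last fact holds because $d_-+d_+=L-|\alpha-\beta|$, and $\alpha-\beta$ equals $2\sigma x$ plus a constant.

Let $\mathcal X_\ell$ be the set of qubits whose first gate has $d_+\ge\ell$. Let $\mathcal Y_\ell$ be the set of qubits whose last gate has $d_-\ge\ell$. Write $\mathcal X=\mathcal X_{L/3}$ and $\mathcal Y=\mathcal Y_{L/3}$.

* **(G4)** A wire between two regular blocks belongs to $\mathcal Y$ of its source or to $\mathcal X$ of its target.

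To see this, suppose by symmetry that $\alpha$ crosses a multiple of $L$ along the wire. If $\beta\ge L/3$ at the source gate, then $d_-\ge L/3$ there. Otherwise the target gate has $\alpha<3/2$ and $\beta<L/3+3/2$, so it has $d_+\ge L/3$.

### C.3 Decomposing the channel of a block

Let $\Phi$ be the channel of a regular block with its record discarded. It is unital.

We use the inner product $(B|A)=2^{-n}\operatorname{tr}B^\dagger A$, with norm $\|\cdot\|_2$, and write $\|\cdot\|$ for the operator norm. The Pauli strings $P$ form an orthonormal basis. All gates and noise channels are contractions for $\|\cdot\|_2$.

For a linear map $\Psi$, define the Choi matrix $J(\Psi)=\sum_PP^T\otimes\Psi(P)$. It has the following properties:

* $J(\Psi)\ge0$ exactly when $\Psi$ is completely positive. Complete depolarization of all qubits has $J=I$.
* $\|J(|A)(B|)\|=\|A\|\,\|B\|$, and $\|J(\Psi)\|\le8^n\|\Psi\|_{2\to2}$.
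* Composing $\Psi$ with $\Delta_S$ on either side averages $J(\Psi)$ over Pauli conjugations. This cannot increase its norm or decrease its least eigenvalue.

**Lemma 7.** *Fix $\lambda$ and $0<\eta\le1/3$, and let $\ell=\eta L$. As $L\to\infty$, uniformly over all regular blocks, gates and $\lambda_e\le\lambda$,*

$$
\|J(\Phi(1-\Delta_{\mathcal X_\ell}))\|\le\lambda^{\ell}e^{o(L)},\qquad\|J((1-\Delta_{\mathcal Y_\ell})\Phi)\|\le\lambda^{\ell}e^{o(L)} .
$$

*Proof.* Taking adjoints preserves these norms and exchanges the roles of $d_-$ and $d_+$ in (G1)–(G3). It therefore suffices to prove the first bound.

Put $m=\lceil L^{2/3}\rceil$ and $w=\lceil L^{3/4}\rceil$. The *bottom* of the block consists of the gates with $d_-<2m$. The *top* consists of those with $d_+<2m\le d_-$, and the *middle* is the rest. By (G1), $\Phi=\Phi_{\rm top}\Phi_{\rm mid}\Phi_{\rm bot}$.

*The bottom and top have low approximate rank.* Write $\Phi_{\rm bot}=\Psi_{m-1}\cdots\Psi_0$, where $\Psi_k$ contains the gates with $2k\le d_-<2k+2$. Divide the top in the same way using $d_+$.

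By (G3), all but $O(m)$ qubits meet only gates with $d_-+d_+>4m+2$. By (G1) and (G2), each such qubit has a gate in every layer of the bottom and of the top. Let $\Pi$ project onto the Pauli strings of weight at most $w$. The noise at the entrance to a layer then gives

$$\|\Psi_k\Pi^\perp\|_{2\to2}\le\lambda^{w-O(m)} .$$

Insert $\Pi+\Pi^\perp$ before each layer, and group the terms by the last occurrence of $\Pi$:

$$
\Phi_{\rm bot}=\Psi_{m-1}\Pi^\perp\cdots\Psi_0\Pi^\perp+\sum_{k=0}^{m-1}\big(\Psi_{m-1}\Pi^\perp\cdots\Psi_{k+1}\Pi^\perp\,\Psi_k\big)\,\Pi\,\big(\Psi_{k-1}\cdots\Psi_0\big).
$$

Expand $\Pi$ as a sum of projectors $|P)(P|$. The left bracket maps $P$ to an operator of 2-norm at most one. The right bracket is a channel, so its adjoint maps $P$ to an operator of *operator* norm at most one. Thus

$$
\Phi_{\rm bot}=\mathcal Z+\sum_a|A_a)(B_a|,\qquad\|A_a\|_2\le1,\quad\|B_a\|\le1,\quad\|\mathcal Z\|_{2\to2}\le\lambda^{m(w-O(m))}=e^{-\omega(L)}.\tag{7}
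$$

The sum has at most $m(3n+1)^w=e^{o(L)}$ terms. The same argument for $\Phi_{\rm top}^\dagger$ gives $\Phi_{\rm top}=\mathcal Z'+\sum_b|B'_b)(A'_b|$, with the same bounds.

*The middle damps every relevant path.* Let $Q$ be the set of qubits in the forward light cone of $\mathcal X_\ell$ within the bottom. A unitary gate maps a nonidentity two-qubit Pauli operator to a combination of nonidentity ones. Hence

$$\Delta_Q\Phi_{\rm bot}(1-\Delta_{\mathcal X_\ell})=0 .$$

We may therefore replace $\Phi_{\rm mid}$ by $M=\Phi_{\rm mid}(1-\Delta_Q)$.

A directed path in the bottom has at most $4m$ steps. For large $L$, the next gate on any qubit of $Q$ thus lies in the middle and has $d_+\ge\ell-6m-2$. Every Pauli path contributing to $M$ has a trail of nonidentity operators that starts at such a gate and continues until $d_+<2m$. The trail crosses at least $\frac23(\ell-8m-2)$ middle gates and meets two noise factors at each. For large $L$ it meets at least $\ell$ factors.

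Replace each $\lambda_e$ in the middle by $z\lambda_e/\lambda$. This gives a matrix polynomial $M(z)$ with $M(\lambda)=M$. It is divisible by $z^{\lceil\ell\rceil}$, and $\|M(z)\|_{2\to2}\le1$ for complex $|z|\le1$. The maximum principle gives $\|M\|_{2\to2}\le\lambda^\ell$.

*Combining the estimates.* Substitute the two expansions into $\Phi_{\rm top}M\Phi_{\rm bot}(1-\Delta_{\mathcal X_\ell})$. There are $e^{o(L)}$ terms of the form

$$(A'_b|M|A_a)\;|B'_b)(B_a|\,(1-\Delta_{\mathcal X_\ell}).$$

Each has a Choi matrix of norm at most $2\lambda^\ell$. The terms containing $\mathcal Z$ or $\mathcal Z'$ contribute at most $8^ne^{-\omega(L)}=e^{-\omega(L)}$. ∎

**Lemma 8.** *For every $0<\gamma<1$ and all $L\ge L_0(\varepsilon,\gamma)$, every regular block satisfies*

$$\Phi=(1-\gamma)\Phi_0+\gamma\Phi_1,\qquad\Phi_0=\Delta_{\mathcal Y}\,\Phi\,\Delta_{\mathcal X},$$

*for some channel $\Phi_1$.*

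*Proof.* Let $S$ be the complement of $\mathcal X_{\eta L}$. By (G2) and (G3), $|S|=O(\eta L)$ for large $L$. Choose $\eta$, depending only on $\lambda$, such that $(1-\lambda)^{|S|}\ge\lambda^{L/6}$.

The entrance noise completely depolarizes all of $S$ with probability at least $(1-\lambda)^{|S|}$. Hence

$$J(\Phi)\ge\lambda^{L/6}J(\Phi\Delta_S).$$

By unitality and Lemma 7, for large $L$,

$$
J(\Phi\Delta_S)=I+J\big(\Phi(1-\Delta_{\mathcal X_{\eta L}})\Delta_S\big)\ge I/2 .
$$

So $J(\Phi)$, and therefore $J(\Phi_0)$, is at least $\frac12\lambda^{L/6}I$. On the other hand,

$$\Phi-\Phi_0=\Phi(1-\Delta_{\mathcal X})+(1-\Delta_{\mathcal Y})\Phi\Delta_{\mathcal X}.$$

By Lemma 7, the Choi matrix of this difference has norm at most $\lambda^{L/3}e^{o(L)}$. For large $L$, the trace-preserving map $\Phi_1=\Phi_0+(\Phi-\Phi_0)/\gamma$ is thus completely positive. ∎

### C.4 A dilation with small clusters

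Give each wire that enters or leaves a block its own qubit, and give each block a private environment. Give each regular block a *flag* qubit in the state $\sqrt{1-\gamma}\,|0\rangle+\sqrt\gamma\,|1\rangle$. Conditioned on the flags, define the following operations. Each is a unitary on $O_L(1)$ qubits.

* An irregular block has one operation. It reads all inputs and writes all outputs, and implements $W=\sum_{\boldsymbol s}\sqrt{\mu(\boldsymbol s)}\,|\boldsymbol s\rangle\otimes U_{\boldsymbol s}$. Here $\boldsymbol s$ is the record of the block and $U_{\boldsymbol s}$ is the corresponding unitary.
* A regular block with flag 1 has one operation. It reads all inputs, writes all outputs, and dilates $\Phi_1$.
* A regular block with flag 0 has two operations on disjoint registers. The first reads nothing and writes halves of Bell pairs to the outputs in $\mathcal Y$. The second reads the inputs outside $\mathcal X$ and writes the outputs outside $\mathcal Y$. It dilates the channel $\rho\mapsto\operatorname{tr}_{\mathcal Y}\Phi(\rho\otimes I_{\mathcal X}/2^{|\mathcal X|})$.

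Count the flag and all input registers of a block as part of its final environment. By Lemma 8, each regular block then implements a Stinespring dilation of $\Phi$. The isometry $W$ is another one. After padding with ancillas, a unitary on the environment converts the first dilation into $W$, with the remaining qubits in $|0\rangle$.

Later blocks do not touch this environment. All these conversions can therefore be done in parallel at the end, in depth $O_L(1)$. Measuring the records then gives $\mathcal R_b$ exactly. It remains to run the operations quickly and coherently in the flags.

Fix the flag values. Draw an arrow $o\to o'$ when operation $o'$ reads a wire written by $o$. Operations not joined by an arrow act on disjoint registers, so every order that respects the arrows gives the same result.

By (G4), there is no arrow between two regular blocks with flag 0. Rows increase along arrows, and the irregular blocks occupy $O(1)$ rows. A directed path that avoids blocks with flag 1 therefore has at most $c_1$ operations, where $c_1$ is an absolute constant.

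Let $\mathcal S$ consist of the operations with flag 1 and all their ancestors. Call the connected components of $\mathcal S$ *clusters*. Every operation in $\mathcal S$ reaches an operation with flag 1 within $c_1$ arrows. This has two consequences:

* Membership in $\mathcal S$ is determined by the flags within bounded distance.
* The blocks with flag 1 in a cluster are connected in the graph that joins blocks at distance at most $2c_1+1$.

The degree of this graph is bounded independently of $L$. Choose $\gamma$ as required by Lemma 5, and then choose $L$ by Lemma 8. Put $k=\lceil\log_2(4ND/\delta^2)\rceil$. Call a flag pattern *typical* if every cluster has fewer than $k$ blocks with flag 1, and hence $O(k)$ operations. Atypical patterns have total probability at most $\delta^2/4$.

Any unitary controlled by the flags that is correct on all typical patterns therefore has error at most $2\sqrt{\delta^2/4}=\delta$. We construct one for each part of the theorem.

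### C.5 Proof of part (b)

For a typical pattern, a directed path starts with a possibly empty stretch inside one cluster and continues for at most $c_1$ further operations. Its length is at most some $T=O(k)$.

For every possible operation $o$ and every $t\le T$, compute a bit in a fresh ancilla. The bit states that $o$ is present and that all paths ending at $o$ have at most $t$ operations. It depends on $O(1)$ flags and $O(1)$ bits for time $t-1$, so this computation has depth $O(T)$.

At step $t$, apply each operation whose bit first becomes one at time $t$. Each step takes depth $O_L(1)$. Finally uncompute the bits from the unchanged flags. The total depth is $O_L(k)$, and the number of qubits is $O_L(NDk)$. This proves (b).

### C.6 Proof of part (a) for brickwork circuits

Absorb the preparation of the product input into the irregular blocks, so that all wire and environment registers start in $|0\rangle$. The set $\mathcal S$ contains all its ancestors and can be run first. Doing so creates one pure state on $O_L(k)$ qubits for each cluster. Different clusters use disjoint registers.

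A *candidate* is a connected set of $O(k)$ operations, together with values of all flags within a fixed bounded distance that make this set a cluster. There are at most $ND\,2^{O(k)}$ candidates. For all candidates $c$ in parallel, do the following.

1. Using fan-out and Toffoli gates, compute a bit $y_c$ stating that the flags agree with $c$.
2. Controlled on $y_c$, prepare the state of that cluster, with its exact phase, in private ancillas [27]. Controlling a fan-out circuit increases its depth by only a constant factor.
3. Move the prepared states into the actual registers. For a register qubit $q$, let $a_c$ be the corresponding private qubit of each candidate that uses $q$. Apply $q\leftarrow q\oplus\bigoplus_ca_c$, followed by $a_c\leftarrow a_c\oplus y_cq$ for all these $c$.
4. Uncompute the bits $y_c$.

In step 3, at most one of the candidates using $q$ is active, and the private qubits of the others are zero. The step therefore moves the state and leaves all private qubits clean. It has constant depth, because a parity gate is a fan-out gate conjugated by Hadamard gates.

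For typical flags this reproduces the effect of $\mathcal S$ exactly. The remaining operations fit into $c_1$ steps. The step of each one is determined by $O(1)$ nearby flags, so they can be applied coherently in depth $O_L(1)$. We finish with the conversions of Appendix C.4, multiply the two Pauli factors on each wire, and measure the record.

The total depth is $O_L(1)$, and the size is $ND\,2^{O_L(k)}=(ND/\delta)^{O_L(1)}$. Since $L$ depends only on $\varepsilon$, this proves Theorem 3. ∎
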